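# OPTIMAL TRIANGLE INEQUALITIES FOR ROBUST GROMOV–WASSERSTEIN DISCREPANCIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dictionary learning on graphs needs a loss that compares graphs of different sizes and tolerates noise. Liu et al. (2023) introduced such a loss, the robust Gromov–Wasserstein discrepancy (RGWD), and showed that it is at least the noise level $\epsilon$ and obeys a directed triangle inequality. This paper determines the optimal form of that inequality. For a chain of graphs of any length, with each link measured in either direction, we compute the exact supremum of the RGWD between the endpoints. In particular, $\sqrt{\mathrm{RGWD}^2-\epsilon^2}$ obeys the triangle inequality, and the original inequality survives the reversal of any of its three terms. The results extend from bounded perturbations to every noise profile with a finite second moment, including sparse corruptions and Gaussian tails. The optimal bound depends on the profile only through that moment.

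## 1 INTRODUCTION

Graph dictionary learning represents each graph of a dataset by a combination of a few atoms (Vincent-Cuaz et al., 2021). A graph is stored as a pairwise relation matrix (PRM) with node weights. It is compared with its reconstruction by the Gromov–Wasserstein discrepancy (GWD), which needs no given correspondence between the nodes (Mémoli, 2011; Peyré et al., 2016).

Observed PRMs are rarely exact. Liu et al. (2023) therefore let an adversary change each entry of the target PRM by at most $\epsilon$ after the transport plan has been chosen. Their Theorem 1 gives four properties of the resulting RGWD: a closed form for the adversary, the lower bound $\epsilon$ with a criterion for equality, a triangle inequality, and invariance under relabeling.

That theorem has three limitations. First, its triangle inequality pays the noise level once per link, so that for three identical graphs it reads $\epsilon\le2\epsilon$. Second, RGWD is asymmetric, and the inequality covers only links that point the same way. In dictionary learning the observed graph is always the target, so the available links point in opposite ways. Third, a small entrywise bound excludes even one large error, such as a spurious edge in an adjacency matrix.

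**Contributions.** We remove these limitations and strengthen all four parts of the theorem. The main result is the exact upper bound on RGWD along a chain, for every length, every pattern of directions, and all prescribed bounds on the links. It holds for a family of discrepancies, indexed by a noise profile, that contains RGWD. The upper bound comes from a martingale decomposition of the perturbation, and an explicit construction matches it. We also solve the inner problem for every profile, correct the criterion for equality in the lower bound, and replace permutation invariance by Lipschitz continuity in both arguments. For PRMs of bounded range we obtain a stronger inequality, which is again asymptotically sharp.

Sec. 2 fixes notation and recalls RGWD. Sec. 3 states the results, and Sec. 4 applies them to dictionary learning. Sec. 5 discusses earlier work. The proofs are in the appendix.

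## 2 PRELIMINARY

### 2.1 QUANTILES AND REARRANGEMENT

**Notation.** We write $[\![k]\!]=\{1,\dots,k\}$. For real random variables, $\langle X,Y\rangle=\mathbb E[XY]$ and $\|X\|=\langle X,X\rangle^{1/2}$. The nondecreasing quantile functions of a variable $X$ and of a law $\nu$ are $Q_X$ and $Q_\nu$.

**Noise profiles.** A *noise profile* is a probability law $\nu$ on $[0,\infty)$ with
$$\epsilon^2:=\int t^2\,d\nu(t)\in(0,\infty).$$
We write $|W|\preceq\nu$ if $\mathbb P(|W|>t)\le\nu((t,\infty))$ for all $t\ge0$. The associated Lorentz norm (Lorentz, 1951) is
$$\|X\|_\nu=\int_0^1Q_\nu(u)\,Q_{|X|}(u)\,du .$$
For the point mass $\nu=\delta_\epsilon$ it equals $\epsilon\,\mathbb E|X|$.

The rearrangement inequality of Hardy et al. (1934) states that $\mathbb E|XW|\le\int_0^1Q_{|X|}Q_{|W|}$ for any two variables on a common probability space. Together with the Cauchy–Schwarz inequality, it shows that whenever $|W|\preceq\nu$,
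$$\|W\|\le\epsilon,\qquad \langle X,W\rangle\le\|X\|_\nu\le\epsilon\|X\|. \tag{1}$$

### 2.2 GRAPH REPRESENTATION AND COMPARISON

**Graphs.** A graph is a pair $\mathcal G=(\mathbf C,\mathbf p)$, where the PRM $\mathbf C$ is a real symmetric matrix and $\mathbf p$ is a probability vector with positive entries. Two graphs are *isomorphic* if some bijection of their nodes preserves both weights and entries. Two nodes are *twins* if their rows in $\mathbf C$ coincide. The *reduced graph* is obtained by merging each class of twins and adding their weights.

**GWD and RGWD.** Let $\Pi(\mathbf p^{\rm s},\mathbf p^{\rm t})$ be the set of nonnegative matrices with row sums $\mathbf p^{\rm s}$ and column sums $\mathbf p^{\rm t}$. For a source $\mathcal G^{\rm s}$, a target $\mathcal G^{\rm t}$ and a plan $\mathbf T$ in this set, put
$$f(\mathbf T,\mathbf E)=\sum_{i,j}\sum_{a,b}\big(C^{\rm s}_{ij}-C^{\rm t}_{ab}-E_{ab}\big)^2T_{ia}T_{jb}.$$
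Then $\mathrm{GWD}^2=\min_{\mathbf T}f(\mathbf T,\mathbf 0)$. Liu et al. (2023) define $\mathrm{RGWD}^2=\min_{\mathbf T}\max_{\mathbf E}f(\mathbf T,\mathbf E)$, where $\mathbf E$ is symmetric with entries in $[-\epsilon,\epsilon]$. They prove
$$\mathrm{RGWD}(\mathcal G^0,\mathcal G^2)\le \mathrm{RGWD}(\mathcal G^0,\mathcal G^1)+\mathrm{RGWD}(\mathcal G^1,\mathcal G^2). \tag{2}$$

## 3 RGWD WITH A GENERAL NOISE PROFILE

We constrain the distribution of the error sizes and leave their signs and positions to the adversary.

**Definition 1** *Let $\mathcal U_\nu$ be the set of random symmetric matrices $\mathbf E$ such that*
$$\sum_{a,b}p^{\rm t}_ap^{\rm t}_b\,\mathbb P(|E_{ab}|>t)\le\nu((t,\infty))\quad\text{for all }t\ge0 .$$
*The RGWD with profile $\nu$ and its excess are*
$$R(\mathcal G^{\rm s},\mathcal G^{\rm t})=\Big(\min_{\mathbf T\in\Pi(\mathbf p^{\rm s},\mathbf p^{\rm t})}\ \sup_{\mathbf E\in\mathcal U_\nu}\mathbb E f(\mathbf T,\mathbf E)\Big)^{1/2},\qquad d=\sqrt{R^2-\epsilon^2}.$$

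The minimum exists because a supremum of continuous functions is lower semicontinuous. Theorem 1 shows that $R\ge\epsilon$.

For $\nu=\delta_\epsilon$, $R$ is exactly the RGWD of Liu et al. (2023). For $\nu=(1-\rho)\delta_0+\rho\delta_h$, the adversary may change pairs of total weight $\rho$ by as much as $h$, and $\epsilon=h\sqrt\rho$. For the law of $|\mathcal N(0,\epsilon^2)|$, the set $\mathcal U_\nu$ contains all centered symmetric Gaussian matrices whose entries have variance at most $\epsilon^2$.

### 3.1 PROPERTIES

A *chain* is a sequence of graphs $\mathcal G^0,\dots,\mathcal G^k$ with a set $\mathcal B\subseteq[\![k]\!]$ of *backward* links. The other links are *forward*. The excess of link $e$ is
$$d_e=\begin{cases}d(\mathcal G^{e-1},\mathcal G^e),&e\notin\mathcal B,\\ d(\mathcal G^e,\mathcal G^{e-1}),&e\in\mathcal B.\end{cases}$$
For $\mathbf b\in[0,\infty)^k$, define $\Psi_{\mathcal B}(\mathbf b)\ge0$ by
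$$\Psi_{\mathcal B}(\mathbf b)^2=\max_{\mathbf s}\ \Big(\sum_{e=1}^ks_e\Big)^2+\Big(\epsilon+\sqrt{\textstyle\sum_{e=1}^k(b_e^2-s_e^2)}\Big)^2, \tag{3}$$
where $s_e=b_e$ for $e\notin\mathcal B$ and $0\le s_e\le b_e$ for $e\in\mathcal B$. The four items below correspond to those of Theorem 1 in Liu et al. (2023).

**Theorem 1** *For every noise profile $\nu$, the following hold.*

1. *For a plan $\mathbf T$, let $M_{ab}=(\mathbf T^\top\mathbf C^{\rm s}\mathbf T)_{ab}/(p^{\rm t}_ap^{\rm t}_b)-C^{\rm t}_{ab}$, viewed as a random variable under $\mathbf p^{\rm t}\otimes\mathbf p^{\rm t}$. Then*
$$\sup_{\mathbf E\in\mathcal U_\nu}\mathbb Ef(\mathbf T,\mathbf E)=\epsilon^2+f(\mathbf T,\mathbf 0)+2\|M\|_\nu, \tag{4}$$
*and a maximizer is obtained by sorting the numbers $|M_{ab}|$.*

2. *For every pair of graphs, $\sqrt{\epsilon^2+\mathrm{GWD}^2}\le R\le\epsilon+\mathrm{GWD}$. Moreover, $R=\epsilon$ if and only if the reduced graphs are isomorphic.*

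3. *For all $k\ge1$, $\mathcal B\subseteq[\![k]\!]$ and $\mathbf b\in[0,\infty)^k$,*
$$\sup\big\{R(\mathcal G^0,\mathcal G^k)\ :\ d_e\le b_e\text{ for all }e\in[\![k]\!]\big\}=\Psi_{\mathcal B}(\mathbf b). \tag{5}$$
*If all $b_e>0$, the supremum is unchanged when the graphs are required to be uniformly weighted metric spaces of equal size.*

4. *$R$ is $1$-Lipschitz in each argument:*
$$|R(\mathcal G,\mathcal H)-R(\mathcal G',\mathcal H')|\le\mathrm{GWD}(\mathcal G,\mathcal G')+\mathrm{GWD}(\mathcal H,\mathcal H').$$
*In particular, relabeling nodes or merging twins leaves $R$ unchanged.*

Item 3 is the main result. Since (5) is an equality, no better upper bound can be deduced from upper bounds on the links. The answer does not depend on the order of the links, and it depends on $\nu$ only through $\epsilon$. For two links it is explicit.

**Corollary 2** *For two links with excesses at most $b_1$ and $b_2$, the optimal bound on $R(\mathcal G^0,\mathcal G^2)$ is as follows. In the last two rows, $x\ge y\ge z$ are the numbers $b_1,b_2,\epsilon$ in decreasing order.*

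| Backward links | Optimal bound |
|---|---|
| none | $\sqrt{\epsilon^2+(b_1+b_2)^2}$ |
| the first | $b_1+\sqrt{\epsilon^2+b_2^2}$ |
| the second | $\sqrt{\epsilon^2+b_1^2}+b_2$ |
| both, with $x^2\ge y^2+z^2$ | $x+\sqrt{y^2+z^2}$ |
| both, with $x^2\le y^2+z^2$ | $\sqrt{2(x^2+y^2+z^2)}$ |

*Furthermore, with $R_{ij}=R(\mathcal G^i,\mathcal G^j)$,*
$$R_{02}^2\le(R_{01}+R_{12})^2-3\epsilon^2, \tag{6}$$
$$\max\{R_{02},R_{20}\}^2\le\big(\min\{R_{01},R_{10}\}+\min\{R_{12},R_{21}\}\big)^2-\epsilon^2. \tag{7}$$
*The coefficients $3$ and $1$ of $\epsilon^2$ cannot be increased.*

Each of (6) and (7) strictly improves (2). The first row of the table says that $d$ obeys the triangle inequality. Hence $\max\{d(\mathcal G,\mathcal H),d(\mathcal H,\mathcal G)\}$ is a metric on reduced graphs up to isomorphism.

**Example 1 (Extent of the asymmetry)** *One backward link gives $R_{01}\le\epsilon+\sqrt{R_{10}^2-\epsilon^2}\le\sqrt2\,R_{10}$. Let $\nu=\delta_\epsilon$, let $\mathcal G^0$ be one node with PRM $[0]$, and let $\mathcal G^1$ have uniform weights and PRM $c\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]$ with $c>0$. Then $\mathrm{GWD}=c$, and (4) gives $R_{01}=\epsilon+c$ and $R_{10}=\sqrt{\epsilon^2+c^2}$. Both bounds of item 2 are attained, and the factor $\sqrt2$ is attained at $c=\epsilon$.*

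**Example 2 (Long chains)** *Suppose that all $k$ links are backward and have excess at most $b$. Adding the excesses and then reversing once, as in Example 1, gives $R_{0k}\le\epsilon+kb$. If $(k-1)\sqrt k\,b\le\epsilon$, the optimal bound is only $\epsilon+\sqrt k\,b$. This follows from the last case in the proof of the upper bound in (5).*

**Example 3 (Twins)** *Liu et al. (2023) state that $\mathrm{RGWD}=\epsilon$ forces the graphs themselves to be isomorphic. A one-node graph and a two-node graph with zero PRMs show that the reduction in item 2 is needed. Their criterion is correct for graphs without twins, for instance for invertible PRMs such as heat kernels.*

### 3.2 RELATION MATRICES OF BOUNDED RANGE

The graphs used to approach (5) may have a few very large entries. If the range of the entries is fixed, the inequality for two forward links improves further.

**Theorem 3** *Let $\nu=\delta_\epsilon$, let the entries of $\mathbf C^0,\mathbf C^1,\mathbf C^2$ lie in one interval of length $\Delta>0$, and put $\kappa=2\epsilon/\Delta$. With $x=d(\mathcal G^0,\mathcal G^1)$ and $y=d(\mathcal G^1,\mathcal G^2)$,*
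$$d(\mathcal G^0,\mathcal G^2)^2\le x^2+y^2+2z, \tag{8}$$
*where $z$ is the largest root of $(1+\kappa)z^2+\kappa y^2z=x^2y^2$. For all $\epsilon$, $\Delta$ and every prescribed limit of $x/y$ in $(0,\infty)$, there is a sequence of such triples along which the ratio of the two sides of (8) tends to $1$.*

Since $z\le xy/\sqrt{1+\kappa}$, the triangle inequality for $d$ is strict in this setting whenever $x,y>0$. Since also $z\le x^2/\kappa$, even $d^2$ is nearly subadditive when $\epsilon$ is large compared with $\Delta$.

## 4 CONSEQUENCES FOR GRAPH DICTIONARY LEARNING

In the dictionary learning method of Liu et al. (2023), the model graph is the source and the observed graph is the target. Theorem 1 gives two guarantees under this convention.

**Pruning comparisons.** Elkan (2003) uses the triangle inequality to skip comparisons between data points and cluster centers. Let $\mathcal G$ be an observed graph, let $\mathcal H,\mathcal H'$ be centers, and put $r=R(\mathcal H,\mathcal G)$. Inequality (2) does not apply to the chain $\mathcal H,\mathcal G,\mathcal H'$, because both links point to $\mathcal G$. Corollary 2 gives the rule
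$$\max\{R(\mathcal H,\mathcal H'),R(\mathcal H',\mathcal H)\}\ge r+\sqrt{r^2-\epsilon^2}\quad\Longrightarrow\quad R(\mathcal H',\mathcal G)\ge r .$$
Indeed, if $R(\mathcal H',\mathcal G)<r$, the third row of the table puts both discrepancies between the centers strictly below the threshold.

**Stability of the loss.** Given atoms $\bar{\mathbf C}^m$ and node weights $\bar{\mathbf p}$, let
$$\ell(\mathcal G)=\min_{\mathbf w}R\Big(\big(\textstyle\sum_mw_m\bar{\mathbf C}^m,\bar{\mathbf p}\big),\mathcal G\Big),$$
where $\mathbf w$ ranges over the probability simplex. Item 4, applied to the target, gives $|\ell(\mathcal G)-\ell(\mathcal G')|\le\mathrm{GWD}(\mathcal G,\mathcal G')$. A bound obtained from (2) would be at least $\epsilon$, however close the two graphs are.

## 5 RELATED WORK

**RGWD.** The closest work is Liu et al. (2023), and we know of no later sharpening of (2). For $\nu=\delta_\epsilon$, the maximizer in item 1 is theirs. Their proofs also contain the lower bound of item 2 and, implicitly, the Lipschitz bound in the source argument. The new parts here are the chain theorem and its optimality, the Lipschitz bound in the target, Theorem 3, and the extension to general profiles.

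**Geometry of GWD.** Gluing plans is the standard route to the triangle inequality for Gromov–Wasserstein distances (Mémoli, 2011; Sturm, 2012). Chowdhury and Mémoli (2019) identified the zero set for general relation matrices as weak isomorphism. The criterion in item 2 is its finite form, and we include a short proof.

**Other robust and weak discrepancies.** Partial and unbalanced variants relax the marginal constraints (Chapel et al., 2020; Séjourné et al., 2021), and Chhoa et al. (2024) study metric properties of partial variants. These methods address outlying nodes rather than errors in the PRM. Costs that depend on conditional means, as (4) does, occur in weak optimal transport (Gozlan et al., 2017) and in the barycentric Gromov–Wasserstein problem of Mroueh (2026). Our sparse profile follows the idea of budgeted uncertainty of Bertsimas and Sim (2004).

**Martingales in metric geometry.** Martingale decompositions are an established way to prove square-root growth of distances along Markov chains (Naor et al., 2006). Our argument is in that spirit. It decomposes the adversary's perturbation and distributes the increments among the links.

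## 6 CONCLUSION

We have determined the optimal triangle inequality for RGWD along every chain of graphs, in all directions and for every square-integrable noise profile. The optimality concerns bounds given along one chain. We have not determined the best bound when the measured pairs form cycles, and we do not address the convergence rate of the numerical scheme of Liu et al. (2023).

## REFERENCES

D. Bertsimas and M. Sim. The price of robustness. *Operations Research*, 52, 2004.

L. Chapel, M. Z. Alaya, and G. Gasso. Partial optimal transport with applications on positive-unlabeled learning. *NeurIPS*, 2020.

J. Chhoa, M. Ivanitskiy, F. Jiang, S. Li, D. McBride, T. Needham, and K. O'Hare. Metric properties of partial and robust Gromov–Wasserstein distances. arXiv preprint, 2024.

S. Chowdhury and F. Mémoli. The Gromov–Wasserstein distance between networks and stable network invariants. *Information and Inference*, 8, 2019.

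C. Elkan. Using the triangle inequality to accelerate k-means. *ICML*, 2003.

N. Gozlan, C. Roberto, P.-M. Samson, and P. Tetali. Kantorovich duality for general transport costs and applications. *Journal of Functional Analysis*, 273, 2017.

G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 1934.

W. Liu, J. Xie, C. Zhang, M. Yamada, N. Zheng, and H. Qian. Robust graph dictionary learning. *ICLR*, 2023.

G. G. Lorentz. On the theory of spaces Λ. *Pacific Journal of Mathematics*, 1, 1951.

F. Mémoli. Gromov–Wasserstein distances and the metric approach to object matching. *Foundations of Computational Mathematics*, 11, 2011.

Y. Mroueh. Barycentric weak inner-product Gromov–Wasserstein. arXiv:2608.25145, 2026.

A. Naor, Y. Peres, O. Schramm, and S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Mathematical Journal*, 134, 2006.

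G. Peyré, M. Cuturi, and J. Solomon. Gromov–Wasserstein averaging of kernel and distance matrices. *ICML*, 2016.

T. Séjourné, F.-X. Vialard, and G. Peyré. The unbalanced Gromov Wasserstein distance: conic formulation and relaxation. *NeurIPS*, 2021.

K.-T. Sturm. The space of spaces: curvature bounds and gradient flows on the space of metric measure spaces. arXiv:1208.0434, 2012.

C. Vincent-Cuaz, T. Vayer, R. Flamary, M. Corneli, and N. Courty. Online graph dictionary learning. *ICML*, 2021.

# Appendix

Sec. A.1 proves items 1 and 2 of Theorem 1. Sec. A.2 glues plans along a chain and proves item 4. Secs. A.3 and A.4 prove the two halves of item 3. Corollary 2 and Theorem 3 are proved in Secs. A.5 and A.6.

## A OMITTED PROOFS

### A.1 THE INNER PROBLEM AND THE COMPARISON WITH GWD

**Proof of item 1:** Draw $(X,Y)$ and $(X',Y')$ independently from $\mathbf T$. Put $Z=(Y,Y')$ and $D=C^{\rm s}_{XX'}-C^{\rm t}_{YY'}$. Then $\|D\|^2=f(\mathbf T,\mathbf 0)$ and $\mathbb E[D\mid Z]=M_Z$.

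Take $\mathbf E\in\mathcal U_\nu$, independent of these draws, and let $W=-E_Z$. The definition of $\mathcal U_\nu$ says that $|W|\preceq\nu$. Given $Z$, the variables $D$ and $W$ are independent. Hence, by (1),
$$\mathbb Ef(\mathbf T,\mathbf E)=\|D+W\|^2=\|D\|^2+2\langle M_Z,W\rangle+\|W\|^2\le\|D\|^2+2\|M\|_\nu+\epsilon^2 .$$

To attain this bound, list the unordered pairs $\{a,b\}$, including those with $a=b$, in nondecreasing order of $|M_{ab}|$. Assign them consecutive subintervals of $(0,1)$ whose lengths are the probabilities $\mathbb P(\{Y,Y'\}=\{a,b\})$. Draw $U_{ab}=U_{ba}$ uniformly from the interval of $\{a,b\}$ and set
$$E_{ab}=\begin{cases}Q_\nu(U_{ab}),&M_{ab}\le0,\\-Q_\nu(U_{ab}),&M_{ab}>0.\end{cases}$$
Then $U_Z$ is uniform on $(0,1)$. Almost surely, $|W|=Q_\nu(U_Z)$, $|M_Z|=Q_{|M|}(U_Z)$ and $M_ZW\ge0$. Thus $\mathbf E\in\mathcal U_\nu$, $\|W\|=\epsilon$, and $\langle M_Z,W\rangle=\|M\|_\nu$. ∎

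**Proof of item 2:** By (1) and Jensen's inequality, $0\le\|M\|_\nu\le\epsilon\|D\|$. So the value in (4) lies between $\epsilon^2+\|D\|^2$ and $(\epsilon+\|D\|)^2$. Minimizing over $\mathbf T$ gives both bounds. In particular, $R=\epsilon$ exactly when $\mathrm{GWD}=0$.

Suppose $f(\mathbf T,\mathbf 0)=0$. If $(i,a)$, $(j,b)$ and $(l,c)$ lie in the support of $\mathbf T$, then $C^{\rm s}_{il}=C^{\rm t}_{ac}$ and $C^{\rm s}_{jl}=C^{\rm t}_{bc}$. Every $l$ and every $c$ occurs in the support, so $i,j$ have equal rows if and only if $a,b$ do. The support therefore induces a bijection between twin classes, and this bijection preserves entries and total weights. Conversely, given such a bijection, coupling each pair of matched classes independently gives a plan of cost zero. ∎

### A.2 GLUING ALONG A CHAIN

Fix a chain and a plan for each link. Let $X_0,\dots,X_k$ be the Markov chain of nodes in which $(X_{e-1},X_e)$ follows the plan of link $e$, transposed if $e\in\mathcal B$. Let $(X'_e)$ be an independent copy. Then $Z_e=(X_e,X'_e)$ is also a Markov chain. Put $\mathcal F_e=\sigma(Z_0,\dots,Z_e)$.

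Let $t(e)$ be the index of the target of link $e$. Thus $t(e)=e$ for a forward link and $t(e)=e-1$ for a backward link. Define
$$D_e=C^{e-1}_{Z_{e-1}}-C^e_{Z_e},\qquad M_e=\mathbb E[D_e\mid Z_{t(e)}].$$
By item 1,
$$d_e^2\le\|D_e\|^2+2\|M_e\|_\nu,\quad\text{with equality if the plan is optimal for }R. \tag{9}$$

Let $\mathbf E$ be an admissible perturbation of $\mathcal G^k$, independent of the chain, and put $W=-E_{Z_k}$. Then $|W|\preceq\nu$. Using the law of $(X_0,X_k)$ as a plan gives
$$R(\mathcal G^0,\mathcal G^k)\le\sup_{\mathbf E}\Big\|\sum_{e=1}^kD_e+W\Big\|. \tag{10}$$
The Markov property gives $\mathbb E[W\mid\mathcal F_l]=\mathbb E[W\mid Z_l]$ for $0\le l\le k$. Therefore, by (1),
$$\big\langle D_e,\mathbb E[W\mid\mathcal F_{t(e)}]\big\rangle=\langle M_e,W\rangle\le\|M_e\|_\nu. \tag{11}$$
For a forward link the left side equals $\langle D_e,W\rangle$, because $D_e$ is $\mathcal F_e$-measurable.

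**Proof of item 4:** Use the forward chain $\mathcal G',\mathcal G,\mathcal H,\mathcal H'$. Choose plans that are optimal for GWD on links 1 and 3, and optimal for $R$ on link 2. By (9) and (11),
$$\|D_2+W\|^2\le d_2^2+\epsilon^2=R(\mathcal G,\mathcal H)^2 .$$
Now (10) and Minkowski's inequality give
$$R(\mathcal G',\mathcal H')\le\mathrm{GWD}(\mathcal G',\mathcal G)+R(\mathcal G,\mathcal H)+\mathrm{GWD}(\mathcal H,\mathcal H').$$
Exchanging the two pairs completes the proof. ∎

### A.3 THE UPPER BOUND FOR CHAINS

The key estimate is the following lemma. Its last term involves only the largest backward weight, rather than the sum of the backward weights.

**Lemma 4** *Let $\theta_1,\dots,\theta_k>0$ satisfy $\sum_e\theta_e\le1$. Put $\theta_*=\max_{e\in\mathcal B}\theta_e$, with $\theta_*=0$ if $\mathcal B=\emptyset$, and assume $\theta_*<1$. Then*
$$R(\mathcal G^0,\mathcal G^k)^2\le\sum_{e=1}^k\frac{d_e^2}{\theta_e}+\frac{\epsilon^2}{1-\theta_*}. \tag{12}$$

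**Proof:** We may assume $\sum_e\theta_e=1$. Otherwise, append a forward link from $\mathcal G^k$ to itself, which has excess zero, and give it the remaining weight. Glue optimal plans as in Sec. A.2 and fix $W$.

(i) We first decompose $W$. Set $V_0=\mathbb E[W\mid\mathcal F_0]$, $V_{k+1}=W-\mathbb E[W\mid\mathcal F_k]$, and
$$V_l=\mathbb E[W\mid\mathcal F_l]-\mathbb E[W\mid\mathcal F_{l-1}],\qquad l\in[\![k]\!].$$
These variables are mutually orthogonal and sum to $W$. Moreover, $\langle D_e,V_l\rangle=0$ for $l>e$.

(ii) We distribute each $V_l$ among the links by means of a moving window. Let $r_0=0$, $r_e=\theta_1+\dots+\theta_e$ and $I_e=(r_{e-1},r_e]$. For $0\le l\le k+1$, define
$$\rho_l=\max\big(\{\theta_*\}\cup\{r_j:j\in\mathcal B,\ j\le l\}\big),\qquad H_l=(\rho_l-\theta_*,\rho_l],\qquad c_{el}=\frac{|I_e\setminus H_l|}{1-\theta_*},$$
where $|\cdot|$ denotes length. The intervals $I_e$ partition $(0,1]$, and $H_l\subseteq(0,1]$ has length $\theta_*$. Hence
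$$\sum_ec_{el}=1,\qquad 0\le c_{el}\le\frac{\theta_e}{1-\theta_*}. \tag{13}$$
We also claim that
$$c_{el}=c_{e0}\ \text{ for }l\le t(e),\qquad c_{ee}=0\ \text{ for }e\in\mathcal B. \tag{14}$$

For the first claim, let $l\le t(e)$. Every backward index $j\le l$ satisfies $j\le e-1$. So either $\rho_l=\theta_*$, in which case $H_l=H_0$, or $\theta_*<\rho_l\le r_{e-1}$, in which case both $H_l$ and $H_0$ are disjoint from $I_e$.

For the second claim, let $e\in\mathcal B$. Then $\rho_e=\max\{\theta_*,r_e\}\ge r_e$. Since $\theta_e\le\theta_*$, we also have $\rho_e-\theta_*=\max\{0,r_e-\theta_*\}\le r_{e-1}$. Thus $I_e\subseteq H_e$.

(iii) Put $W_e=\sum_lc_{el}V_l$. By (13), $\sum_eW_e=W$. Orthogonality and (13) give
$$\sum_e\frac{\|W_e\|^2}{\theta_e}=\sum_l\|V_l\|^2\sum_e\frac{c_{el}^2}{\theta_e}\le\frac{\|W\|^2}{1-\theta_*}\le\frac{\epsilon^2}{1-\theta_*}.$$
By step (i), (14), (11) and $0\le c_{e0}\le1$,
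$$\langle D_e,W_e\rangle=c_{e0}\sum_{l\le t(e)}\langle D_e,V_l\rangle=c_{e0}\big\langle D_e,\mathbb E[W\mid\mathcal F_{t(e)}]\big\rangle\le\|M_e\|_\nu .$$
Finally, convexity of the squared norm and the equality in (9) yield
$$\Big\|\sum_eD_e+W\Big\|^2\le\sum_e\frac{\|D_e+W_e\|^2}{\theta_e}\le\sum_e\frac{d_e^2}{\theta_e}+\frac{\epsilon^2}{1-\theta_*}.$$
The lemma follows from (10). ∎

**Proof of the upper bound in (5):** Writing $s_e=\alpha_eb_e$ with $\alpha_e\in[0,1]$ shows that $\Psi_{\mathcal B}$ is continuous. We may therefore assume that all $b_e>0$. If $\mathcal B=\emptyset$, take $\theta_e=b_e/\sum_jb_j$ in (12).

Otherwise, let $\bar b=\max_{e\in\mathcal B}b_e$. For $\lambda\in(0,\bar b]$, put $s_e=\min\{b_e,\lambda\}$ on $\mathcal B$ and $s_e=b_e$ elsewhere. Define
$$S=\sum_es_e,\qquad v=\Big(\sum_e(b_e^2-s_e^2)\Big)^{1/2},\qquad\chi(\lambda)=\frac{v}{\epsilon+v}-\frac\lambda S .$$
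The function $\chi$ is continuous, and $\chi(\bar b)<0$.

Suppose first that $\chi(\lambda)=0$ for some $\lambda$. Take $\theta_e=s_e/S$, so that $\theta_*=\lambda/S=v/(\epsilon+v)<1$. Every link with $s_e<b_e$ has $\theta_e=\theta_*$. The right side of (12) is therefore at most
$$\sum_e\frac{s_e^2}{\theta_e}+\frac{v^2}{\theta_*}+\frac{\epsilon^2}{1-\theta_*}=S^2+(\epsilon+v)^2\le\Psi_{\mathcal B}(\mathbf b)^2 .$$

In the remaining case $\chi<0$ throughout. As $\lambda\to0$, $v$ tends to $v_0=(\sum_{e\in\mathcal B}b_e^2)^{1/2}>0$. A forward link would force $\lambda/S\to0$, contradicting $\chi<0$. So all links are backward, $\lambda/S=1/k$ for small $\lambda$, and $v_0/(\epsilon+v_0)\le1/k$.

Whenever all links are backward and this last inequality holds, we may take $\theta_e=v_0/(\epsilon+v_0)$ for every $e$. Then (12) gives the bound $(\epsilon+v_0)^2$, which is the value of the objective in (3) at $\mathbf s=\mathbf 0$. ∎

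### A.4 EXTREMAL CHAINS

**Proof of the lower bound in (5):** Let $\mathbf s$ attain the maximum in (3). Put $S=\sum_es_e$, $v_e^2=b_e^2-s_e^2$ and $v=(\sum_ev_e^2)^{1/2}$. Note that $v_e=0$ on forward links. Fix $\gamma,\eta\in(0,1)$ and an integer $n\ge1$.

(i) We construct the graphs. Every law on a finite ordered set is the law of the maximum of two i.i.d. variables, as one sees by taking the square root of its distribution function. Choose independent variables $\omega,u,w,\xi_1,\dots,\xi_k$, with an independent copy marked by primes, such that:

- $\omega$ is Bernoulli with mean $\eta$, and the $\xi_j$ are uniform signs;
- $J=\max\{u,u'\}$ satisfies $\mathbb P(J=e)=v_e^2/v^2$ for $e\in[\![k]\!]$, with $J=1$ if $v=0$;
- $N=\max\{w,w'\}$ is uniform on $\{0,\dots,n-1\}$.

Put $P=\omega\omega'/\eta$ and $A=Q_\nu(N/n)$, with the convention $Q_\nu(0)=0$. Then $\|P\|=1$, and
$$\|P\|_\nu=\frac1\eta\int_{1-\eta^2}^1Q_\nu\le\Big(\int_{1-\eta^2}^1Q_\nu^2\Big)^{1/2}\longrightarrow0\quad\text{as }\eta\to0 .$$
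Since $Q_\nu$ is nondecreasing, $A\preceq\nu$. So $\epsilon_n:=\|A\|\le\epsilon$, and dominated convergence gives $\epsilon_n\to\epsilon$.

The nodes of $\mathcal G^e$ are the values that $X_e=(\omega,u,w,\xi_1,\dots,\xi_e)$ takes with positive probability, weighted by those probabilities. Its PRM is
$$C^e_{X_eX'_e}=\gamma(s_1+\dots+s_e)P+\frac v\epsilon\,A\sum_{j\le e}\mathbf 1\{J=j\}\,\xi_j\xi'_j .$$
This is a symmetric function of the two nodes, and $\mathbf C^0=\mathbf 0$.

(ii) We bound the links. Couple consecutive graphs by the law of $(X_{e-1},X_e)$. Then
$$-D_e=\gamma s_eP+\frac v\epsilon\,A\,\mathbf 1\{J=e\}\,\xi_e\xi'_e .$$
The two terms are orthogonal, and the second has squared norm $v_e^2\epsilon_n^2/\epsilon^2\le v_e^2$. On a forward link the second term vanishes. On a backward link it has conditional mean zero given $(X_{e-1},X'_{e-1})$. In both cases $M_e=-\gamma s_eP$, so (9) gives
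$$d_e^2\le\gamma^2s_e^2+v_e^2+2\gamma s_e\|P\|_\nu .$$
Since $\gamma<1$, this is at most $b_e^2$ for every $e$ once $\eta$ is small enough.

(iii) We bound the discrepancy between the endpoints from below. Let $K=A\xi_J\xi'_J$. Then $|K|\preceq\nu$, $\|K\|=\epsilon_n$ and $\langle P,K\rangle=0$. As a random variable, $C^k=\gamma SP+(v/\epsilon)K$.

Because $\mathbf C^0=\mathbf 0$, every plan from $\mathcal G^0$ to $\mathcal G^k$ has $f(\mathbf T,\mathbf 0)=\|C^k\|^2$ and $M=-C^k$. By (4) and (1),
$$R(\mathcal G^0,\mathcal G^k)^2\ge\epsilon^2+\|C^k\|^2+2\langle C^k,K\rangle=\epsilon^2+\gamma^2S^2+\frac{v^2\epsilon_n^2}{\epsilon^2}+\frac{2v\epsilon_n^2}{\epsilon}.$$
As $\gamma\to1$ and $n\to\infty$, the right side tends to $S^2+(\epsilon+v)^2=\Psi_{\mathcal B}(\mathbf b)^2$. This proves (5).

(iv) We pass to metric spaces. Let all $b_e>0$. By continuity of $\Psi_{\mathcal B}$, the supremum is approached by chains with $d_e<b_e$ for all $e$. Fix such a chain. Add one large constant to all its PRMs, so that every entry lies in $[c,2c]$ for some $c>0$. This does not change $R$.

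In each graph, replace node $i$ by $m_i$ copies, where $\sum_im_i=m$ and $m_i/m\to p_i$ as $m\to\infty$. Give every copy weight $1/m$, and then set the diagonal to zero. The result is a metric space, because all off-diagonal entries lie in $[c,2c]$.

All but $o(1)$ of the mass of the original graph can be sent to its own copies, and the altered diagonal has weight $1/m$. Hence the GWD between the original graph and the new one tends to zero. By item 4, all values of $R$ converge, and the constraints $d_e\le b_e$ hold for large $m$. ∎

### A.5 PROOF OF COROLLARY 2

**Proof:** (i) We evaluate (3). The first row is immediate. If only link 1 is backward, (3) maximizes the squared length of $(b_2,\epsilon)+(s_1,v)$ over nonnegative vectors $(s_1,v)$ of length $b_1$. The maximum occurs when the two vectors are parallel, which gives the second row. The third row is symmetric.

Let both links be backward. By continuity and symmetry, assume $b_1\ge b_2>0$. In each of the following cases, the stated weights in (12) and the stated point in (3) give the same value.

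- If $b_1\ge r:=\sqrt{b_2^2+\epsilon^2}$, take $(\theta_1,\theta_2)=(b_1,r)/(b_1+r)$ and $\mathbf s=(b_1b_2/r,\,b_2)$. The value is $(b_1+r)^2$.
- If $\epsilon\ge v_0:=\sqrt{b_1^2+b_2^2}$, take $\theta_1=\theta_2=v_0/(\epsilon+v_0)$ and $\mathbf s=\mathbf 0$. The value is $(\epsilon+v_0)^2$.
- Otherwise, take $\theta_1=\theta_2=1/2$ and $s_1^2=s_2^2=(b_1^2+b_2^2-\epsilon^2)/2$, which lies in $[0,b_2^2]$. The value is $2(b_1^2+b_2^2+\epsilon^2)$.

Together with (5), this proves the last two rows.

(ii) For any orientation of the two links, put $r_e=\sqrt{\epsilon^2+d_e^2}$ and $\theta_e=r_e/(r_1+r_2)$. Lemma 4 gives
$$R_{02}^2\le(r_1+r_2)^2-\epsilon^2\Big(\frac1{\theta_1}+\frac1{\theta_2}-\frac1{1-\theta_*}\Big).$$
For two forward links $\theta_*=0$, so the last bracket is at least $3$. This is (6).

In general $1-\theta_*\ge\min\{\theta_1,\theta_2\}$, so the bracket is at least $1/\max\{\theta_1,\theta_2\}\ge1$. Choose the cheaper direction for each link, and apply the same argument to the reversed chain. This gives (7).

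(iii) Three equal graphs give equality in (6). For (7), apply (5) to a single backward link. It provides graphs with $R_{10}\le\sqrt{b^2+\epsilon^2}$ and with $R_{01}$ arbitrarily close to $b+\epsilon$. Take $\mathcal G^2=\mathcal G^1$. Since
$$\big(\sqrt{b^2+\epsilon^2}+\epsilon\big)^2-(b+\epsilon)^2\longrightarrow\epsilon^2\quad\text{as }b\to\infty,$$
the coefficient $1$ cannot be increased. ∎

### A.6 PROOF OF THEOREM 3

**Proof:** (i) Glue optimal plans for two forward links and put $\zeta=\langle D_1,D_2\rangle$. Expanding the square in (10) and using (9) and (11), we obtain
$$d(\mathcal G^0,\mathcal G^2)^2\le x^2+y^2+2\zeta .$$
Given $Z_1$, the variables $D_1$ and $D_2$ are independent. Hence $\zeta=\langle M_1,D_2\rangle$, and so $\zeta^2\le\|M_1\|^2y^2$.

The variable $M_1+D_2=\mathbb E[C^0_{Z_0}\mid Z_1]-C^2_{Z_2}$ has absolute value at most $\Delta$. Therefore
$$\Delta\,\mathbb E|M_1|\ge\langle M_1,M_1+D_2\rangle=\|M_1\|^2+\zeta .$$
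By the equality in (9) and Jensen's inequality,
$$x^2\ge\|M_1\|^2+2\epsilon\,\mathbb E|M_1|\ge(1+\kappa)\|M_1\|^2+\kappa\zeta .$$
Multiplying by $y^2$ gives $x^2y^2\ge(1+\kappa)\zeta^2+\kappa y^2\zeta$. Thus $\zeta\le z$, which proves (8).

(ii) For sharpness, write $\Delta=s+t$ with $s,t>0$. Let $\mathcal G^0$ and $\mathcal G^1$ have nodes $\omega\in\{0,1\}$ with weights $1-\eta$ and $\eta$, and PRMs $\Delta\omega\omega'$ and $t\omega\omega'$ respectively. Let $\mathcal G^2$ be one node with PRM $[t\eta^2]$. All entries lie in $[0,\Delta]$.

Every plan from $\mathcal G^0$ to $\mathcal G^1$ satisfies
$$\|D_1\|\ge\|C^0\|-\|C^1\|=s\eta,\qquad \mathbb E|M_1|\ge|\mathbb ED_1|=s\eta^2,$$
and the identity plan attains both bounds. Plans with target $\mathcal G^2$ are unique. Formula (4) therefore gives
$$x^2=(s^2+2\epsilon s)\eta^2,\qquad y^2=t^2\eta^2+O(\eta^4),\qquad d(\mathcal G^0,\mathcal G^2)^2=(\Delta^2+2\epsilon s)\eta^2+O(\eta^4).$$

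Divide by $\eta^2$ and let $\eta\to0$. The identity
$$(1+\kappa)(st)^2+\kappa t^2(st)=(s^2+2\epsilon s)t^2$$
shows that $z/\eta^2\to st$. Both sides of (8), divided by $\eta^2$, thus converge to $\Delta^2+2\epsilon s$. Finally, the limit $\sqrt{s^2+2\epsilon s}/t$ of $x/y$ takes every positive value as $s$ ranges over $(0,\Delta)$. ∎
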